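# The Price of Having No Shared Seed in Block-Partitioned Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free methods for finding a $(\delta,\epsilon)$-Goldstein stationary point move all coordinates by a common random amount. We determine the cost of doing without it. In our model, $d$ variables are split among $n$ nodes that toss private coins and jointly query a gradient oracle, with no function values. The nodes communicate only through averages with worst-case error $\eta$, where $3\sqrt{\ln n/n}\le\eta\le\epsilon^2/16$. With a shared seed, $\widetilde O(\delta^{-1}\epsilon^{-3})$ rounds suffice, independently of $n$ and $d$. Without one, we prove three tight bounds for sufficiently small $\epsilon$.

1. If each node sees only its own block of a bounded unbiased gradient, whose noise law may vary over time, the complexity at fixed accuracy is $\widetilde\Theta(\sqrt n)$.
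2. If a bias of $\epsilon/128$ is also allowed, $n=d$ and $\epsilon\le\delta\le1$, it is $\widetilde\Theta(\sqrt d\,\delta^{-1}\epsilon^{-1})$ jointly in all three parameters.
3. If every node sees the whole answer of an unbiased i.i.d. oracle with bounded second moment, the complexity at fixed accuracy is $\widetilde\Theta(n^{1/3})$.

## 1 Introduction

Consider minimizing a Lipschitz function $f:\mathbb R^d\to\mathbb R$ that is neither smooth nor convex. The usual target is a $(\delta,\epsilon)$-Goldstein stationary point (Zhang et al., 2020), which the online-to-nonconvex conversion finds with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients (Cutkosky et al., 2023). Wan et al. (2026) recently carried this dimension-free rate to networks. Their nodes draw one interpolation weight from a common seed and reduce the consensus error below $1/\sqrt d$, which cancels the $\sqrt d$ introduced by randomized smoothing.

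Their method uses two kinds of randomness: a high-dimensional perturbation that needs no coordination, and one scalar on which everything must agree. Some randomness is necessary (Jordan et al., 2023). This leads to the question studied here: *must the randomness be shared, and what is lost if it is not?*

In the data-partitioned model of Wan et al., every node holds a full copy of the variables and can correlate all coordinates by itself. To isolate the role of sharing, we partition the *variables*. Each of $n$ nodes owns one block and has unlimited private randomness. The case $n=d$ includes SGD, momentum, AdaGrad and Adam with arbitrary independent coordinate perturbations. Since exact messages could carry a seed, nodes communicate through approximate averages and may rely only on their accuracy. Our lower bounds concern this block-partitioned model, not the data-partitioned one.

We prove that sharing is necessary and find its price. The table assumes small $\epsilon$ and an averaging error $3\sqrt{\ln n/n}\le\eta\le\epsilon^2/16$.

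| Gradient oracle | A node sees | Regime | Rounds without a seed |
|---|---|---|---|
| Bounded, unbiased, time-varying law | its block | fixed $\delta,\epsilon$ | $\widetilde\Theta(\sqrt n)$ |
| The same, with bias $\epsilon/128$ | its block | $n=d$, $\epsilon\le\delta\le1$ | $\widetilde\Theta(\sqrt d\,\delta^{-1}\epsilon^{-1})$ |
| Unbiased, i.i.d., bounded second moment | all blocks | fixed $\delta,\epsilon$ | $\widetilde\Theta(n^{1/3})$ |

In every row, a shared seed removes all dependence on $n$ and $d$. In the first two rows, so does an averaging error slightly below $n^{-1/2}$, at fixed accuracy.

The lower bounds start from the fact that bounded averages of independent choices are predictable to within about $n^{-1/2}$. An adversary can hide uphill stretches between the predicted queries. The difficulty is that nodes may use arbitrarily wide or heavy-tailed noise, and may try to signal to one another through the gradients. Our instances withstand both.

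The upper bounds exploit the same fluctuations. The mean of $n$ private time lags acts as a shared interpolation weight that no node knows. Its range is about $n^{-1/2}$, so about $\sqrt n$ queries can replace one seeded query.

## 2 Related Work

We review algorithms and lower bounds in turn.

### 2.1 Algorithms for Goldstein Stationarity

Dimension-free guarantees go back to Zhang et al. (2020) and Davis et al. (2022), and the optimal stochastic rate to Cutkosky et al. (2023). Zhang and Cutkosky (2024) show that momentum SGD attains optimal rates for a relaxed criterion once each update is multiplied by a random scalar. Decentralized conversions are developed by Sahinoglu and Shahrampour (2024), Chen et al. (2026) and Wan et al. (2026). All of these methods use random choices that are correlated across coordinates.

The standard approach with independent noise is SGD on a Gaussian smoothing (Duchi et al., 2012; Ghadimi and Lan, 2013), which takes $O(\sqrt d\,\delta^{-1}\epsilon^{-4})$ queries. Our algorithm follows the conversion of Cutkosky et al., with restarts in the spirit of Li and Lin (2023).

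### 2.2 Lower Bounds

Jordan et al. (2023) rule out deterministic dimension-free algorithms, and any finite deterministic guarantee from gradients alone. Kornowski (2026b) and Ding and Yuan (2026) prove exponential deterministic bounds even with function values. Kornowski (2026a) proves an $\Omega(\delta^{-1}\epsilon^{-3})$ bound for zero-respecting algorithms with exact gradients when $\epsilon\lesssim\delta$. Kornowski and Shamir (2022) show that efficient black-box smoothing incurs a smoothness constant of about $\sqrt d$, which does not itself bound the cost of optimization. We know of no earlier dimension-dependent lower bound for first-order methods with independent coordinate noise.

Our proofs borrow three devices:

- uphill stretches hidden from a deterministic algorithm (Jordan et al., 2023; Chewi et al., 2023);
- chains of hidden random directions (Carmon et al., 2020);
- oracles made unbiased by a rare correction (Arjevani et al., 2023).

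Separations between public and private coins are also known in distributed testing (Acharya et al., 2020).

## 3 Preliminaries

This section fixes the model and records the smoothing facts we need.

### 3.1 Problem Setup

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $f(0)-\inf f\le1$.

Throughout, $\delta,\epsilon\in(0,1]$. For Lipschitz constant $L$ and initial gap $\Delta$, replace $(\delta,\epsilon)$ by $(L\delta/\Delta,\epsilon/L)$.

**Definition 1.** Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. We call $x$ *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$.

The coordinates form $n\ge2$ nonempty blocks. Node $i$ owns block $i$ and a random tape, and the tapes are independent. Each choice of a node is a measurable function of its tape and its observations. There are two operations.

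- In a **round**, each node chooses its block of a query $x_t$, and the oracle produces $g_t\in\mathbb R^d$.
- In an **averaging call**, each node submits a number in $[-1,1]$. All nodes receive the same answer, which may be any number within $\eta$ of the mean. At most $n$ calls precede each round or the final output.

We consider two oracles. Their conditions on the mean apply wherever $f$ is differentiable.

**Assumption 2 (bounded oracle with bias $\beta$).** Node $i$ observes only its block $g_{t,i}$, and $\|g_{t,i}\|\le n^{-1/2}$. Given the past and $x_t$, the mean of $g_t$ is within $\beta$ of $\nabla f(x_t)$. The law of $g_t$ may depend on $t$ and on the past.

**Assumption 3 (public i.i.d. oracle).** Every node observes all of $g_t=g(x_t;\xi_t)$. The $\xi_t$ are i.i.d., $\mathbb E g(x;\xi)=\nabla f(x)$, and $\mathbb E\|g(x;\xi)\|^2\le1$.

We call these algorithms *seedless*. A *seeded* algorithm also receives fresh common fair bits. The complexity is the least number of rounds that gives a $(\delta,\epsilon)$-stationary output with probability at least $2/3$, for all admissible functions, oracles and averaging answers.

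In our algorithms, each node outputs its own block. Our lower bounds hold even if the nodes pool all their information after the last round.

### 3.2 Randomized Smoothing

Let $q=\lceil\ln(256/\epsilon)\rceil$, $\sigma=\delta/(4\sqrt{d+q})$, $Z\sim\mathcal N(0,\sigma^2I)$ and $f_\sigma(x)=\mathbb Ef(x+Z)$. Nodes can sample $Z$ without coordination.

**Lemma 1.** Under Assumption 1:

1. $f_\sigma(0)-\inf f_\sigma\le2$.
2. If $\|w-x\|\le\delta/2$, then $\nabla f_\sigma(w)$ is within $\epsilon/128$ of $\partial_\delta f(x)$.
3. The $r$-th derivative of $\theta\mapsto\langle\nabla f_\sigma(x+\theta v),v\rangle$ has magnitude at most $\|v\|\sqrt{r!}\,(\|v\|/\sigma)^r$.

*Proof.* Part 1 follows from $\mathbb E\|Z\|\le1$. For part 2, use $\nabla f_\sigma(w)=\mathbb E\nabla f(w+Z)$ and the Chernoff bound $\Pr(\|Z\|>\delta/2)\le2^{d/2}e^{-d-q}\le e^{-q}$. Conditioning on $\|Z\|\le\delta/2$ changes the mean by at most $2e^{-q}$ and places it in $\partial_\delta f(x)$. For part 3, differentiate the Gaussian density. This produces $(\|v\|/\sigma)^r$ times a Hermite polynomial with second moment $r!$. ∎

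## 4 Our Seedless Online-to-Nonconvex Conversion

We first describe the algorithm and then state its guarantees. Omitted proofs are in the appendices.

### 4.1 Detailed Procedure

The algorithm accumulates gradient estimates in a vector $s$ and moves along $-s$. If $s$ grows large, the objective has decreased and we restart. If $s$ stays small for a whole epoch, it certifies stationarity. Set
$$M=\Big\lceil\frac{2570}{\delta\epsilon}\Big\rceil,\qquad H_0=\big\lceil128\epsilon^{-2}\ln(20M)\big\rceil .$$

**Algorithm 1.** The inputs are an epoch length $H\ge H_0$ and an estimator.

1. Set $\alpha=\delta/(2H^2\epsilon)$, $x_0=0$ and $j=0$.
2. For at most $M$ epochs, set $s=0$ and repeat the following step up to $H$ times.
   - Increase $j$, and set $v_j=-\alpha s$ and $x_j=x_{j-1}+v_j$.
   - Obtain $\hat g_j$ from the estimator and add it to $s$.
   - Average the numbers $n\|s_i\|^2/H^2$. If the answer exceeds $\epsilon^2/8$, end the epoch with a *restart*.
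3. Output $x_j$ as soon as an epoch completes $H$ steps without a restart, or after epoch $M$.

The estimator must make $\sum_j\langle\hat g_j,v_j\rangle$ track the change in $f_\sigma$. Let $x(\cdot)$ interpolate the iterates linearly, with $x(t)=0$ for $t\le0$. Let $A^2=2\ln(768n^{3/2}/\epsilon)$, and let $Q$ be the least power of two that is at least $A^2\sqrt n$.

In a *lagged query at time $t$*, node $i$ draws a fresh standard Gaussian $N_i$ and clips $\frac12+\frac{N_i}{2A}$ to $[0,1]$, obtaining a lag $\omega_i$. It then queries $x_i(t-\omega_i)+Z_i$ with a fresh $Z_i$. We use three estimators.

- **Sweep.** Average the answers to lagged queries at the times $j-1+l/Q$, for $l=1,\dots,Q$.
- **Seeded.** Make only one of these queries, choosing $l$ uniformly with $\log_2Q$ common bits.
- **Quadrature.** Query $x_{j-1}+\theta_lv_j+Z$ at the $q$ Gauss–Legendre nodes $\theta_l\in[0,1]$, with fresh $Z$ each time. Combine the answers with the Gauss–Legendre weights.

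### 4.2 Theoretical Guarantees

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $\beta\le\epsilon/128$, and $\eta\le\epsilon^2/16$. Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point with probability at least $4/5$ in each of the following cases.

1. Sweep with $H=H_0$, which is seedless and takes $\widetilde O(\sqrt n\,\delta^{-1}\epsilon^{-3})$ rounds, independently of $d$.
2. Quadrature with $H=\max\{H_0,\lceil\sqrt{d+q}\rceil\}$, which is seedless and takes $\widetilde O(\delta^{-1}\epsilon^{-3}+\sqrt d\,\delta^{-1}\epsilon^{-1})$ rounds.
3. Seeded with $H=H_0$, which takes at most $MH_0$ rounds, independently of $n$ and $d$.

**Remark.** By part 2, independent noise attains the rate $\widetilde O(\delta^{-1}\epsilon^{-3})$ for all $d\le\epsilon^{-4}$.

Under Assumption 3, the nodes can beat $\sqrt n$ by manufacturing a seed. They search for a query distribution at which the public answer is random, and extract fair bits by the method of von Neumann (1951).

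**Theorem 2.** Under Assumptions 1 and 3, for fixed $\delta$ and $\epsilon$, there is a seedless algorithm that succeeds with probability at least $2/3$ in $O(n^{1/3}\log^2n)$ rounds. The bound is independent of $d$, and no averaging call is used.

## 5 Matching Lower Bounds

In this section, $c>0$ is a sufficiently small absolute constant, and we assume
$$\epsilon\le c,\qquad n\ge1/c,\qquad\eta\ge3\sqrt{\ln n/n}.\tag{1}$$
A seedless algorithm *fails* if there are a $C^1$ function satisfying Assumption 1, an oracle of the stated type, and valid averaging answers for which its output is $(\delta,\epsilon)$-stationary with probability at most $1/10$.

**Theorem 3.** Assume (1).

1. Under Assumption 2 with $\beta=0$, every seedless algorithm with at most $c\sqrt{n/\ln n}$ rounds fails.
2. Under Assumption 3, every seedless algorithm with at most $c(n/\ln n)^{1/3}$ rounds fails.

**Remark.** With $n=d$, part 2 covers any deterministic first-order method applied to a Gaussian smoothing, even with adaptively chosen coordinate variances. The oracles are general stochastic vector fields; we do not claim that they are gradients of sample losses.

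A small bias lets the adversary charge $\sqrt n$ rounds for each decrease of order $\delta\epsilon$.

**Theorem 4.** Assume (1), and let
$$K^\ast=\min\Big\{\frac1{\delta\epsilon},\ \frac1{\epsilon^2\ln(1/\epsilon)},\ \frac{\sqrt n}{\ln n}\Big\}.$$
Under Assumption 2 with $\beta=\epsilon/128$, every seedless algorithm with at most $cK^\ast\sqrt{n/\ln n}$ rounds fails.

**Remark.** The instance has a chain of hidden directions. At each link, a sawtooth of tiny amplitude replaces the next direction by a decoy at every predicted query. The disguise lasts about $\sqrt n$ rounds. The bias absorbs the fluctuations that the nodes might otherwise turn into common randomness.

**Corollary 1.** Assume (1) and $\eta\le\epsilon^2/16$. Then the three seedless complexities in the table of Section 1 hold.

*Proof.* The first row combines part 1 of Theorems 1 and 3. The third combines Theorem 2 with part 2 of Theorem 3. For the second, the conditions on $\eta$ and $\epsilon\le\delta$ give $\sqrt n\ge\epsilon^{-2}\ge(\delta\epsilon)^{-1}$. Hence $K^\ast\ge1/(\delta\epsilon\ln n)$, and the bound in part 2 of Theorem 1 is $\widetilde O(\sqrt d\,\delta^{-1}\epsilon^{-1})$. ∎

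The condition on $\eta$ in (1) is also tight up to logarithms.

**Corollary 2.** Fix $\delta,\epsilon$, and suppose Assumptions 1 and 2 hold with $\beta\le\epsilon/128$. There is $c'=c'(\delta,\epsilon)>0$ such that, for large $n$ and $\eta\le c'/(\sqrt n\ln n)$, the seedless complexity is at most $MH_0$.

*Proof.* Let $n'\in\{n-1,n\}$ be odd. Have $n'$ nodes submit fresh random signs, and any remaining node submit zero. The sign of the sum is a fair bit. The answer has the same sign unless the sum lies in $[-\eta n,\eta n]$. This interval contains at most $2\eta n$ odd integers, each of probability at most $\sqrt{2/n}$. The seeded algorithm needs $MH_0\log_2Q=O(\log n)$ bits, so for small $c'$ all of them are correct with probability at least $9/10$. The success probability is at least $4/5-1/10$. ∎

## 6 Conclusion and Future Work

When variables are partitioned among nodes that communicate through inexact averages, independent noise cannot give a dimension-free rate for Goldstein stationarity. We determined the loss up to logarithms for three stochastic oracles.

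Several cases remain open. We have no lower bound for exact gradients or for oracles that also return function values. The joint dependence on $n$, $\delta$ and $\epsilon$ is unsettled for unbiased oracles, for large blocks, and for $\delta\ll\epsilon$.

## A Proof of Theorem 1

A restart implies $\|s\|\ge H\epsilon/4$, and its absence implies $\|s\|\le H\epsilon/2$. Thus $\|v_j\|\le D:=\delta/(4H)$ for every $j$. Also $\|\hat g_j\|\le1$.

Let $\mu_j$ be the conditional mean, at the start of step $j$, of the estimator with exact gradients in place of the answers. It is an average of values of $\nabla f_\sigma$ at points within $2D$ of $x_{j-1}$. The conditional mean of $\hat g_j$ is within $\beta$ of $\mu_j$.

**Lemma 2.** For every realized path with $J$ steps, setting $v_0=v_{J+1}=0$,
$$f_\sigma(x_J)-f_\sigma(0)\le\sum_{j=1}^J\Big(\langle\mu_j,v_j\rangle+\frac{\epsilon}{128}\|v_j\|\Big)+\sum_{j=1}^{J+1}\|v_j-v_{j-1}\|.$$

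*Proof.* For Quadrature, $D\le\sigma$. By Lemma 1, the function $\theta\mapsto\langle\nabla f_\sigma(x_{j-1}+\theta v_j),v_j\rangle$ is within $4^{-q}\|v_j\|$ on $[0,1]$ of its Taylor polynomial of degree $2q-1$ at $1/2$. The rule integrates that polynomial exactly, and its weights are positive and sum to one. Its error is therefore at most $2\cdot4^{-q}\|v_j\|\le\epsilon\|v_j\|/128$.

Sweep and Seeded have the same $\mu_j$. Fix the path, extend it as a constant after time $J$, and let $\dot x=v_j$ on $(j-1,j]$. For $\omega\in\mathbb R^n$, write $x(t-\omega)$ for the vector with blocks $x_i(t-\omega_i)$, and define
$$\Sigma(\omega)=\frac1Q\sum_{t\in Q^{-1}\mathbb Z}\big\langle\nabla f_\sigma(x(t-\omega)),\ \dot x(t-\omega)\big\rangle .$$
Each block spends $Q$ grid points on each segment, so $|\Sigma(\omega)|\le\sqrt n\sum_j\|v_j\|$. The map $a\mapsto\Sigma(\omega+a\mathbf 1)$ has period $1/Q$. By the fundamental theorem of calculus, its mean over a period is $f_\sigma(x_J)-f_\sigma(0)$.

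Let $\omega$ be a fresh vector of unclipped lags. Its mean is Gaussian with standard deviation $1/(2A\sqrt n)$ and is independent of the centered vector. By the Fourier series of the wrapped Gaussian, this mean modulo $1/Q$ is within total variation distance
$$\sum_{k\ge1}e^{-\pi^2k^2A^2/2}\le e^{-A^2/2}$$
of uniform. Clipping changes the lags with probability at most $2ne^{-A^2/2}$. For clipped lags we therefore have
$$\big|\mathbb E\Sigma(\omega)-f_\sigma(x_J)+f_\sigma(0)\big|\le6n^{3/2}e^{-A^2/2}\sum_j\|v_j\|=\frac\epsilon{128}\sum_j\|v_j\|.$$
Finally, for $t\in(j-1,j]$, each block of $\dot x(t-\omega)$ comes from $v_j$ or $v_{j-1}$. Replacing this vector by $v_j$ changes $\Sigma$ by at most $\sum_j\|v_j-v_{j-1}\|$, and turns its expectation into $\sum_j\langle\mu_j,v_j\rangle$. ∎

**Termination.** Over an epoch with final sum $s$,
$$\sum_j\langle\hat g_j,v_j\rangle=-\frac\alpha2\Big(\|s\|^2-\sum_j\|\hat g_j\|^2\Big)\le\frac{\alpha H}2-\frac{\delta\epsilon}{64}\mathbf 1\{\text{restart}\}.$$
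An epoch has path length at most $\delta/4$. Its velocity starts at zero, so it contributes at most $\alpha H+D$ to the last sum in Lemma 2. The errors of one epoch, including the bias, total at most
$$\frac\delta4\Big(\beta+\frac\epsilon{128}\Big)+\frac32\alpha H+D\le\frac{\delta\epsilon}{256}+\frac{\delta}{H\epsilon}\le\frac{\delta\epsilon}{128}.$$
Let $N$ count the restarts, so there are at most $N+1$ epochs. Both $v_j$ and the event $\{j\le J\}$ are determined before the queries of step $j$. Taking expectations in Lemma 2 gives $-2\le\frac{\delta\epsilon}{128}(1-\mathbb EN)$. Hence $\mathbb EN\le257/(\delta\epsilon)$ and $\Pr(N=M)\le1/10$.

**Correctness.** A Euclidean martingale with at most $H$ increments of norm at most $2$ exceeds $r$ in norm with probability at most $2e^{-r^2/(8H)}$ (Pinelis, 1994, Theorem 3.5). Apply this with $r=H\epsilon/4$ to the centered estimates in each epoch. With probability at least $9/10$, none of these sums exceeds $H\epsilon/4$.

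On this event, an epoch without a restart satisfies $\|H^{-1}\sum_j\mu_j\|\le3\epsilon/4+\beta$. The points defining its $\mu_j$ lie within $(H+2)D\le\delta/2$ of the output. By Lemma 1, the output is $(\delta,\epsilon)$-stationary. The three round counts are at most $MHQ$, $MHq$ and $MH$. ∎

## B Proof of Theorem 2

Repeat a query $\lceil128^2\epsilon^{-2}\rceil$ times and project the mean answer onto the unit ball. This gives an oracle with norm at most $1$ and bias at most $\epsilon/128$. Since answers are public, every node can compute $\|s\|$ itself, so the blockwise bound is not needed. The proof of Theorem 1 then shows that $B=MH_0\log_2Q=O(\log n)$ common bits give success probability $4/5$ in $O(1)$ rounds.

A *toss* at a product distribution makes two independent queries from it. If the answers differ, their lexicographic order is a common fair bit. A toss yields a bit with probability at least $1-a$, where $a$ is the largest atom mass of the answer's law.

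The algorithm makes $\lceil CB/\epsilon^2\rceil$ tosses at the law of $Z$, for a large constant $C$. It makes one more query from this law and calls the answer $g$. If $\|g\|>\epsilon/2$, it makes the same number of tosses at each distribution in the grid defined below. If it has collected $B$ bits, it runs the seeded algorithm. Otherwise it outputs $0$.

If every atom at $Z$ has mass at most $1-\epsilon^2/100$, the first tosses suffice with probability at least $0.95$. Otherwise $g$ is the heavy atom with probability at least $0.99$, and we assume that it is. Then $\|g\|\le2$, and Cauchy–Schwarz gives $\|\nabla f_\sigma(0)-g\|\le3\epsilon/10$. If $\|g\|\le\epsilon/2$, the origin is stationary by Lemma 1.

Suppose now that $\|g\|>\epsilon/2$. Let $I$ index the $m=\lceil n^{2/3}\rceil$ largest blocks of $g$, and set
$$v=-g_I/\|g_I\|,\qquad b=\epsilon n^{-1/6}/2 .$$
Then $\langle g,v\rangle\le-b$. For $\theta\in\mathbb R$, let node $i$ query
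$$Z_i+(4/b)\,v_i\,\mathrm{clip}_{[0,1]}(\theta+N_i),$$
with independent standard Gaussians $N_i$. Call the answer $g_\theta$ and put $\pi_\theta=\Pr(g_\theta\ne g)$. Let $v^\theta$ have blocks $v_i\mathbf 1\{0<\theta+N_i<1\}$. The fundamental theorem of calculus gives
$$\int_{\mathbb R}\mathbb E\langle g_\theta-g,v^\theta\rangle\,d\theta=\frac b4\big(f_\sigma(4v/b)-f_\sigma(0)\big)-\langle g,v\rangle\ge\frac b2 .$$
By Cauchy–Schwarz, the integrand is at most $3\sqrt{\pi_\theta}$, and also at most $3\sqrt{\Pr(0<\theta+N_1<1)}$. For $W=C'\sqrt{\ln(n/\epsilon)}$ with $C'$ large, the region $|\theta|>W$ contributes at most $b/4$. Therefore
$$\int_{-W}^W\pi_\theta\,d\theta\ge\frac{b^2}{288W}.$$

Take a uniform grid of $[-W,W]$ with mesh $h\le1/(W\sqrt m)$ and $O(W^2\sqrt m)$ points. For $|\theta-\theta'|\le h$, the likelihood ratio of $\mathcal N(\theta\mathbf 1,I_m)$ to $\mathcal N(\theta'\mathbf 1,I_m)$ is at most $e^2$, except with probability $e^{-W^2/2}$ under the former. Thus $\pi_\theta\le e^2\pi_{\theta'}+e^{-W^2/2}$, and
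$$\sum_{\theta\in\text{grid}}\pi_\theta=\Omega(b^2\sqrt m)=\Omega(\epsilon^2).$$

If all grid values satisfy $\pi_\theta\le1/2$, a toss at $\theta$ yields a bit with probability at least $\pi_\theta$. Otherwise, note that $\pi_{-W}\le\epsilon^2/100+me^{-W^2/2}\le1/4$, and neighboring values differ by at most $h\sqrt m\le1/4$. Some grid value then lies in $[1/4,1/2]$, and a toss there yields a bit with probability at least $1/4$.

In both cases, a Chernoff bound gives $B$ bits with probability at least $0.95$. The overall success probability is at least $0.94\cdot0.8>2/3$. The number of rounds is $O(BW^2\sqrt m)=O(n^{1/3}\log^2n)$. ∎

## C Conventions for the Lower Bounds

**Normalization.** For an integer $\nu\in[n/3,n]$, write
$$\langle a,b\rangle_\nu=\frac1\nu\sum_ia_ib_i,\qquad\mathsf D=\nu\nabla,\qquad\tau=\sqrt{8\ln\nu/\nu},$$
and let $\|\cdot\|_\nu$ be the corresponding norm. We construct a function $F$ of at most $n$ variables, each held by a different node, and ignore all other coordinates. We then set
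$$f(x)=a_0r_0F(\sqrt\nu\,x/r_0).\tag{2}$$
An answer $g$ for $F$ becomes $a_0g/\sqrt\nu$. Normalized distances are multiplied by $r_0$, and normalized gradient norms by $a_0$.

**Simulated runs.** A map is *separable* if its $i$-th coordinate depends only on the $i$-th input. In a simulated run, round $t$ is answered by a separable map $\bar g_t$, and each averaging call by the expected value of the mean. These maps and numbers may depend on the law of the run so far, but not on the realized tapes.

By induction, every node's choices depend only on its own tape, so different nodes' choices are independent. If each $\bar g_t$ is constant, this remains true when answers are public.

By Hoeffding (1963), a mean of $\nu$ independent variables in $[-1,1]$ deviates by more than $\tau$ with probability at most $2\nu^{-4}$. Likewise, by (1), all averaging answers in a run of at most $n$ rounds are valid except with probability $O(n^{-2})$. In the real run, a call returns the simulated answer if it is valid, and the exact mean otherwise.

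## D Proof of Theorem 3

Take $\nu=n$. Let $\psi$ increase from $0$ to $1$ with $\psi'(t)=(1-|t|)_+$, so that $\sum_{j\in\mathbb Z}\psi'(t-j)=1$. Define
$$\rho_j(x)=\frac1n\sum_i\psi(x_i-j),\qquad\ell(\rho)=\mathrm{clip}_{[0,1]}(\rho/\alpha-1).$$
Here $\alpha=1/40$ for part 1 and $\alpha=\tau^{2/3}\le1/40$ for part 2. For small $c$, the number of rounds $T$ satisfies $24T\tau\le\sqrt\alpha$.

**The simulated run.** Let $X_t$ be the query and $\bar\rho_{t,j}=\mathbb E\rho_j(X_t)$. In part 1, use
$$\bar g_{t,i}(x)=-\sum_j\ell(\bar\rho_{t,j})\,\psi'(x_i-j).$$
In part 2, use $\bar g_t=-\mathbf 1$.

For a mean $\rho$ of $n$ independent $[0,1]$ variables, Hoeffding's relative-entropy bound and $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$ give
$$\Pr\big(|\sqrt\rho-\sqrt{\mathbb E\rho}|>\tau\big)\le2e^{-n\tau^2}.$$
Conditioning on $X_{t,i}$ fixes the at most two indices $j$ with $\psi'(X_{t,i}-j)\ne0$. It shifts $\mathbb E\rho_j$ by at most $1/n\le\tau^2$. Hence, except with probability $O(n^{-2})$,
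$$\big|\sqrt{\rho_j(X_t)}-\sqrt{\bar\rho_{t,j}}\big|\le2\tau\quad\text{whenever }\psi'(X_{t,i}-j)\ne0\text{ for some }i.\tag{3}$$

**The function.** Let $e_j(\rho)=\min_{t\le T}|\sqrt\rho-\sqrt{\bar\rho_{t,j}}|$. Choose a continuous $w_j:[0,1]\to[0,1600]$ such that

- $w_j(\rho)=0$ if $e_j(\rho)\le2\tau$ or $\rho\ge1/20$;
- $w_j(\rho)=1600$ if $e_j(\rho)\ge3\tau$ and $\rho\le1/40$.

For $\rho\ge\alpha$, the part of $[0,\rho]$ with $e_j<3\tau$ has measure at most $12T\tau\sqrt\rho\le\rho/2$. Therefore $\int_0^\rho w_j\ge20\rho$ for all $\rho\in[\alpha,1]$.

For an offset $o\in\{0,\dots,19\}$, let $J=\{o,o+20,o+40,\dots\}$ and
$$\Phi_j(\rho)=\int_0^\rho\big(\mathbf 1_J(j)\,w_j-\ell\big),\qquad F(x)=\sum_{j\in\mathbb Z}\big[\Phi_j(\rho_j(x))-\Phi_j(\rho_j(0))\big].$$
The sum is locally finite, $F$ is $C^1$, and
$$\mathsf D_iF(x)=\sum_j\Phi_j'(\rho_j(x))\,\psi'(x_i-j)\in[-1,1600].$$

Terms with $j<0$ are nonnegative, because $\Phi_j$ is nonincreasing and $\rho_j(0)=1$. For $j\ge0$, put $\tilde\rho_j=\rho_j\mathbf 1\{\rho_j>\alpha\}$. This sequence is nonincreasing, and $\Phi_j(\rho_j)\ge(20\cdot\mathbf 1_J(j)-1)\tilde\rho_j$. Each index in $J$ thus compensates for itself and the next nineteen. It follows that $F\ge-19-\Phi_0(1/2)\ge-10^3$.

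**The output.** Let $\mu$ be a median of the coordinates of $x$, let $I=\{i:x_i\le\mu\}$, and suppose $J$ misses $(\mu+\frac12,\mu+1)$. Take any $x'$ with $\|x'-x\|_\nu\le10^{-5}$, and put $c_j=\Phi_j'(\rho_j(x'))$.

For $j\le\mu+\frac12$, we have $\rho_j(x')\ge\frac12\psi(-\frac12)-10^{-5}\ge\frac1{20}$, so $c_j=-1$. For all $j<\mu+1$, we have $c_j\le0$. The integer nearest to $x_i$ has weight at least $1/2$, so $\sum_jc_j\psi'(x_i-j)\le-1/2$ for $i\in I$. This expression is $1601$-Lipschitz in $x_i$. Hence
$$\langle\mathsf DF(x'),\mathbf 1_I\rangle_\nu\le-\tfrac14+1601\cdot10^{-5}\le-\tfrac15,$$
and $x$ is not $(10^{-5},1/6)$-stationary.

Each $x$ violates the supposition for at most one offset, and the simulated run does not depend on $o$. Fix an offset for which the simulated output violates it with probability at most $1/20$.

**The oracle for part 1.** Under (3), no $w_j$ contributes to $\mathsf DF(X_t)$, so
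$$\|\mathsf DF(X_t)-\bar g_t(X_t)\|_\infty\le160\tau .$$
At a query satisfying this inequality, return $\bar g_t$ with probability $1-\tau$, and $\bar g_t+(\mathsf DF-\bar g_t)/\tau$ otherwise. At other queries, return $\mathsf DF$. This oracle is unbiased, and its coordinates are bounded by $1600$.

**The oracle for part 2.** Let $j_0$ be the least $j$ with $\rho_j(X_t)<2\alpha$. Under (3),
$$0\le\mathsf D_iF(X_t)+1\le\sum_{j\ge j_0}\psi'(X_{t,i}-j)\le\sqrt{2\psi(X_{t,i}-j_0)}.$$
Hence $\|\mathsf DF(X_t)+\mathbf 1\|_\nu^2\le4\alpha$. At a query satisfying this last inequality, return $-\mathbf 1$ with probability $1-\alpha$, and $-\mathbf 1+(\mathsf DF+\mathbf 1)/\alpha$ otherwise. At other queries, return $\mathsf DF$. This oracle is i.i.d. and unbiased, with variance at most $4$.

For small $c$, we have $T\tau\le1/100$ in part 1 and $T\alpha\le1/100$ in part 2. The real and simulated runs therefore agree except with probability $1/100+O(n^{-2})$. Apply (2) with $a_0=6\epsilon$ and $r_0=10^5\delta$. Since $\epsilon\le c$, the function and the oracle satisfy the required bounds. ∎

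## E Proof of Theorem 4

Take $\nu=\lfloor n/2\rfloor$ and $x=(y,z)\in\mathbb R^\nu\times\mathbb R^\nu$. We fix three small absolute constants in order: $\lambda$, then $\zeta\le\lambda^2$, then $c_1$. Constants denoted by $C$ do not depend on them. Set
$$K=\lfloor c_1K^\ast\rfloor,\quad V=4\pi^2K,\quad R^2=8V\ln(16V/\zeta^2),\quad T_0=\lfloor\zeta^2/\tau\rfloor .$$
For small $c_1$, we have $2\sqrt KR\tau\le\zeta$. For small $c$, we have $K,T_0\ge1$. It suffices to defeat algorithms with $KT_0\le n$ rounds.

### E.1 The Hidden Directions

Let $u_1,\dots,u_K$ be independent and uniform in $\{\pm1\}^\nu$. Write $Ua=\sum_ka_ku_k$ and $U^\ast z=(\langle u_k,z\rangle_\nu)_k$.

**Lemma 3.** With probability at least $1/2$, both of the following hold.

- **(U1)** $\|U^\ast U-I\|\le\zeta/\sqrt K$.
- **(U2)** For each $a\in[-2\pi,2\pi]^K$, we can write $Ua=\xi^0+\xi^1$ with $\|\xi^0\|_\infty\le R/2$ and $\|\xi^1\|_\nu\le\zeta$.

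*Proof.* With probability at least $3/4$, a random sign matrix with $K\le\nu$ satisfies $\|U^\ast U-I\|\le C\sqrt{K/\nu}$ (Vershynin, 2018, Theorem 4.6.1). This gives (U1), since $K\le c_1\sqrt n$.

For (U2), let $Y_i=(|(Ua)_i|-R/2)_+$. The sum $\sum_iY_i^2$ is convex in $a$, so it suffices to treat the $2^K$ vertices. At a vertex, Hoeffding's inequality gives $\Pr(Y_i>t)\le2e^{-R^2/(8V)}e^{-t^2/(2V)}$. Integrating yields $\mathbb Ee^{Y_i^2/(4V)}\le1+\zeta^2/(8V)$. Thus
$$\Pr\Big(\sum_iY_i^2>\nu\zeta^2\Big)\le e^{-\nu\zeta^2/(8V)}\le2^{-K-2}.$$
A union bound completes the proof. ∎

### E.2 The Function

Scalar functions act coordinatewise, and $\odot$ denotes the coordinatewise product. Define $\varphi$ and $\kappa$ by
$$\varphi(0)=0,\qquad\varphi'(t)=\mathrm{clip}_{[0,1]}(2-|t|/R),\qquad\kappa(t)=\mathrm{clip}_{[0,2\pi]}(2t).$$
Then $\varphi$ is the identity on $[-R,R]$, and $|\varphi|\le3R/2$. Moreover,
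$$|t-\kappa(t)|=\operatorname{dist}(t,\{0,2\pi\}),\qquad t\le\kappa(t)\ \text{ for }t\le2\pi.\tag{4}$$

We use the statistics $s(x)=(m,p,b)$, where
$$m=\frac1\nu\sum_je^{\mathrm iy_j}\in\mathbb C\cong\mathbb R^2,\qquad p=U^\ast\varphi(z),\qquad b=U^\ast\sin z .$$
The two base terms are
$$S(y)=\frac1{2\nu^2}\sum_{i,j}\sqrt{1+(y_i-y_j)^2},\qquad F_0(z)=\frac1\nu\sum_i\int_0^{z_i}\!\varphi\ -\ \sum_k\int_0^{p_k}\!\kappa .$$
The first pulls the $y_i$ together. The second pulls $p$ toward a corner of $[0,2\pi]^K$.

Let $\chi:\mathbb C\to[0,1]$ be a fixed smooth function that equals $0$ for $|m|\le1/4$ and $1$ for $|m|\ge1/2$. Define
$$P_k=\{p:\ p_j\ge5\text{ for }j<k,\ \ p_k\le1\},\qquad\Gamma_k(p)=\big(1-\operatorname{dist}(p,P_k)^2\big)_+^2 .$$
The gate $\Gamma_k$ depends only on $p_1,\dots,p_k$. Its gradient has norm at most $2$ and is $C$-Lipschitz. The sets $P_k$ are at distance at least $4$ from one another, so the gates have disjoint supports.

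Given continuous $\theta_k:\mathbb R/2\pi\mathbb Z\to[0,1]$ with $\int\theta_k\le\zeta$, let $h_k$ be the periodic function with $h_k(0)=0$ and $h_k'=\theta_k-\frac1{2\pi}\int\theta_k$. Then $|h_k|\le\zeta$ and $|h_k'-\theta_k|\le\zeta$. Our $C^1$ function is
$$F(x)=S(y)+F_0(z)-\lambda\sum_{k=1}^K\Gamma_k(p)\chi(m)\big[b_k+h_k(\arg m-b_k)\big],$$
with the convention $\arg0=0$.

To describe its gradient, treat $\vartheta\in[0,1]^K$ and $s=(m,p,b)$, with $|m|\le1$ and $\|b\|_\infty\le1$, as free parameters. Define
$$\mathcal G(x;s,\vartheta)=\big(0,\ \varphi(z)-\varphi'(z)\odot U\kappa(p)\big)-\lambda\sum_k(\mathcal Y_k,\mathcal Z_k),$$
where, with $\cdot$ denoting the inner product of $\mathbb R^2$,
$$\begin{aligned}
(\mathcal Y_k)_j&=\Gamma_k(p)\,\big[b_k\nabla\chi(m)+\vartheta_k\chi(m)\nabla\arg(m)\big]\cdot\mathrm ie^{\mathrm iy_j},\\
\mathcal Z_k&=\chi(m)\big[b_k\,\varphi'(z)\odot U\nabla\Gamma_k(p)+(1-\vartheta_k)\Gamma_k(p)\,u_k\odot\cos z\big].
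\end{aligned}$$
For fixed parameters, $\mathcal G$ is separable in $x$. It is also affine in $\vartheta$. Put
$$\mathcal V(x,\vartheta)=(\mathsf DS(y),0)+\mathcal G(x;s(x),\vartheta),\qquad\vartheta_k(x)=\theta_k(\arg m-b_k).$$

**Lemma 4.** Under (U1) and (U2):

1. $\|\mathsf DF(x)-\mathcal V(x,\vartheta(x))\|_\nu\le C\zeta$.
2. $\|\mathsf DF\|_\nu\le CR$ and $F(0)-\inf F\le CK$.
3. For $a\in[-1,1]^\nu$, the vector $(a,0)+\mathcal G$ is within $2\zeta$ of the cube $[-3R,3R]^{2\nu}$.
4. The distance $\|\mathcal G(x;s,\vartheta)-\mathcal G(x';s',\vartheta')\|_\nu$ is at most
$$C\Big(\zeta+\|x-x'\|_\nu+|m-m'|+\|p-p'\|+\|b-b'\|_\infty+\sum_k\Gamma_k(p)\chi(m)|\vartheta_k-\vartheta_k'|\Big).$$

*Proof.* Part 1 follows from the chain rule and the bounds on $h_k$, since at most one gate is active.

For part 2, (U1) gives $\|U\|\le\sqrt2$, which yields the gradient bound. Since $\int_0^t\varphi\ge\varphi(t)^2/2$,
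$$F_0\ge\tfrac12\|\varphi(z)\|_\nu^2-2\pi\sqrt{2K}\,\|\varphi(z)\|_\nu\ge-CK.$$
Also $S\ge0$, and the gated sum has magnitude at most $2$.

Part 3 follows by applying (U2) to $\kappa(p)$ and $\nabla\Gamma_k(p)$.

For part 4, changing $\vartheta$ first produces the last term. Next, $\varphi'$ is $1/R$-Lipschitz with values in $[0,1]$. For $a,a'\in[-2\pi,2\pi]^K$, (U2) therefore gives
$$\|\varphi'(z)\odot Ua-\varphi'(z')\odot Ua'\|_\nu\le\tfrac12\|z-z'\|_\nu+\zeta+\sqrt2\|a-a'\|.$$
The term $\varphi(z)$ is $1$-Lipschitz. All remaining factors are bounded and Lipschitz with absolute constants, and at most two gates are involved. ∎

### E.3 Stationarity Requires the Last Direction

**Lemma 5.** Under (U1) and (U2), no point with $p_K\le1$ is $(\zeta,\lambda/8)$-stationary for $F$.

*Proof.* Both $\mathsf DS$ and $s(\cdot)$ are $C$-Lipschitz. By Lemma 4 and affinity in $\vartheta$, every element of $\partial_\zeta F(x)$ is within $C\zeta$ of $\mathcal V(x,\vartheta)$ for some $\vartheta\in[0,1]^K$. It thus suffices to prove $\|\mathcal V(x,\vartheta)\|_\nu\ge\lambda/4$.

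Suppose this fails. The gated terms have norm at most $C\lambda$, so
$$\|\mathsf DS\|_\nu\le C\lambda,\qquad\|\mathsf DF_0\|_\nu\le C\lambda.\tag{5}$$

*The $y_i$ are clustered.* Let $\phi(t)=t/\sqrt{1+t^2}$ and $G(t)=\nu^{-1}\sum_j\phi(t-y_j)$, so that $\mathsf D_iS=G(y_i)$. For small $\lambda$, a fraction at least $24/25$ of the $y_i$ satisfy $|G(y_i)|\le1/20$. Let $t_1\le t_2$ be the extreme ones. Then
$$\tfrac1{10}\ge G(t_2)-G(t_1)\ge\tfrac{24}{25}\,\phi\big((t_2-t_1)/2\big).$$
Hence $(t_2-t_1)/2\le0.11$, and $|m|\ge\frac{24}{25}\cos0.11-\frac1{25}>\frac12$.

*The vector $p$ is near a corner.* Split $\xi=U\kappa(p)$ as in (U2), and let $B=\{i:|z_i|>R\}$. By (5),
$$\|\varphi(z)-\varphi'(z)\odot\xi^0\|_\nu\le C\lambda .$$
On $B$, the coordinates of this vector have magnitude at least $R/2$, while those of $\varphi(z)-\xi^0$ have magnitude at most $2R$. Off $B$, the two vectors agree. Consequently,
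$$|B|/\nu\le C\lambda^2/R^2,\qquad\|\varphi(z)-\xi\|_\nu\le C\lambda .$$
Applying $U^\ast$ and (U1) gives $\|p-\kappa(p)\|\le C\lambda$. By (4), some $a\in\{0,2\pi\}^K$ satisfies $\|p-a\|\le C\lambda$ and $\|\varphi(z)-Ua\|_\nu\le C\lambda$. Since $Ua\in2\pi\mathbb Z^\nu$,
$$\frac1\nu\sum_i\cos z_i\ge1-C\lambda^2.\tag{6}$$

*A descent direction exists.* Since $p_K\le1$, we have $a_K=0$. Let $k$ index the first zero of $a$. Then $p\in P_k$, so $\Gamma_k=\chi=1$ with vanishing gradients, and
$$\mathcal V(x,\vartheta)=\big(\mathsf DS-\lambda\vartheta_k\mathsf D\arg m,\ \ \mathsf DF_0-\lambda(1-\vartheta_k)\,u_k\odot\cos z\big).$$
Translating all $y_i$ together shows that $\langle\mathsf DS,\mathbf 1\rangle_\nu=0$ and $\langle\mathsf D\arg m,\mathbf 1\rangle_\nu=1$. By (U1), (U2) and (4),
$$\langle\mathsf DF_0,u_k\rangle_\nu\le p_k-\kappa(p_k)+2\pi\zeta+\frac{R|B|}{2\nu}+\zeta\le C\lambda^2 .$$
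Together with (6), this gives
$$\langle\mathcal V(x,\vartheta),(\mathbf 1,u_k)\rangle_\nu\le-\lambda+C\lambda^2\le-\lambda/2 .$$
The direction $(\mathbf 1,u_k)$ has norm $\sqrt2$, which contradicts $\|\mathcal V\|_\nu<\lambda/4$. ∎

### E.4 The Simulated Run

Divide the rounds into $K$ phases of length $T_0$. Consider a query $X_t=(Y_t,Z_t)$ in phase $k$, and take expectations over the tapes with $U$ fixed. Set
$$\bar m_t=\mathbb E\,m(Y_t),\qquad\bar G_t(a)=\frac1\nu\sum_j\mathbb E\,\phi(a-Y_{t,j}),$$
$$(\bar p_{t,j},\bar b_{t,j},\bar\vartheta_{t,j})=\begin{cases}\big(\mathbb Ep_j(Z_t),\ \mathbb Eb_j(Z_t),\ \theta_j(\arg\bar m_t-\bar b_{t,j})\big),&j<k,\\(0,\ 0,\ 1),&j\ge k.\end{cases}$$
With $\bar s_t=(\bar m_t,\bar p_t,\bar b_t)$, answer by the separable map
$$\bar g_t(x)=\mathrm{clip}_{[-3R,3R]}\big[(\bar G_t(y),0)+\mathcal G(x;\bar s_t,\bar\vartheta_t)\big].$$
At the end of phase $k$, define
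$$\theta_k(a)=\Big(1-\frac\zeta\tau\min_{t\in\text{phase }k}\operatorname{dist}(a,\arg\bar m_t)\Big)_+ ,$$
using distance on the circle. This function is $(\zeta/\tau)$-Lipschitz, and $\int\theta_k\le T_0\tau/\zeta\le\zeta$.

In phase $k$, the map $\bar g_t$ involves no $u_j$ with $j\ge k$. Indeed, $\kappa(\bar p_{t,j})$, $\bar b_{t,j}$ and $1-\bar\vartheta_{t,j}$ vanish for these $j$, and earlier gates depend only on earlier coordinates. Thus the run through phase $k$ is independent of $u_k,\dots,u_K$. In particular, the output is independent of $u_K$.

Apply Hoeffding's inequality over $u_j$ for the statistics with index $j\ge k$, and over the tapes for all others. For $\mathsf D_iS$, first condition on $Y_{t,i}$. Except with probability $O(n^{-2})$, all averaging answers are valid, the output has $p_K\le2R\tau\le1$, and every round satisfies
$$\begin{gathered}
|m-\bar m_t|\le2\tau,\qquad\|p-\bar p_t\|\le2\sqrt KR\tau\le\zeta,\\
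\|b-\bar b_t\|_\infty\le\tau,\qquad\|\mathsf DS(Y_t)-\bar G_t(Y_t)\|_\infty\le2\tau .
\end{gathered}\tag{7}$$
By Lemma 3, we can fix a $U$ satisfying (U1) and (U2) for which this event has probability at least $9/10$ over the tapes. This also fixes $F$.

On this event, suppose that $\Gamma_j(\bar p_t)\chi(\bar m_t)\ne0$ in phase $k$. Then $|\bar m_t|\ge1/4$, and $j\le k$ because $\bar p_{t,k}=0$. For every such $j$, including $j=k$, we have $\bar\vartheta_{t,j}=\theta_j(\arg\bar m_t-\bar b_{t,j})$. By (7),
$$|\vartheta_j(X_t)-\bar\vartheta_{t,j}|\le(\zeta/\tau)\,C\tau=C\zeta .$$
Parts 1, 3 and 4 of Lemma 4 now give
$$\|\bar g_t(X_t)-\mathsf DF(X_t)\|_\nu\le C\zeta.\tag{8}$$

The real oracle returns $\bar g_t(x)$ whenever (8) holds at the query $x$. Otherwise it returns $\mathsf DF(x)$ clipped to $[-3R,3R]$. By Lemma 4, its error is always at most $C\zeta$. With probability at least $9/10$, the real run equals the simulated run and its output has $p_K\le1$. By Lemma 5, that output is not $(\zeta,\lambda/8)$-stationary.

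Finally, apply (2) with $a_0=8\epsilon/\lambda$ and $r_0=\delta/\zeta$. For small $\zeta$, the bias is at most $Ca_0\zeta\le\epsilon/128$. For small $c_1$, the first two terms in $K^\ast$ give
$$Ca_0r_0K\le1,\qquad Ca_0R\le1,\qquad3a_0R/\sqrt\nu\le n^{-1/2}.$$
Assumptions 1 and 2 therefore hold, and $KT_0\ge cK^\ast\sqrt{n/\ln n}$. ∎
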